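# Decidable Role Composition under a Weakened Universal Restriction

Claude

*Autonomous unpublished manuscript*

## Abstract

The Description Logic $\mathcal{EL}$ stays tractable with arbitrary role inclusions $R_1\circ\dots\circ R_n\sqsubseteq R$, but adding negation then makes it undecidable. Le Duc and Brieulle add negation to $\mathcal{EL}$ by weakening universal restriction so that it detects only binary disjointness. The only compositions they allow are those expressing transitivity. We ask whether the same weakening makes arbitrary compositions decidable, and show that it does. We take all concepts as objects and study the weakened logic with and without distributivity. In the latter version, disjointness of $C$ and $D$ is read as $C\sqsubseteq\neg D$. In both versions, subsumption is ExpTime-complete in general and PSpace-complete for regular role inclusions. For a single fixed role inclusion we prove a dichotomy: three explicit shapes give polynomial time (coNP with distributivity), and all others are PSpace-hard. Finally, every sound extension that detects ternary disjointness is undecidable.

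## 1. Introduction

Biomedical ontologies use role inclusions such as $\mathsf{located\_in}\circ\mathsf{part\_of}\sqsubseteq\mathsf{located\_in}$ to carry one relation along another. In the Description Logic (DL) $\mathcal{EL}$, such inclusions may be arbitrary and subsumption remains polynomial (Baader et al., 2005). These ontologies also need negative knowledge, and the two features conflict. With negation, arbitrary role inclusions make reasoning undecidable (Baldoni et al., 1998). Even range restrictions have this effect (Baader et al., 2008). The usual remedy is to require the role inclusions to be *regular* (Horrocks et al., 2006).

Le Duc and Brieulle (2025) approach negative knowledge differently. They describe each constructor by properties of arrows in a category, and then weaken two of these properties. They drop distributivity, and they replace

$$\exists R.C\sqcap\forall R.D\to\exists R.(C\sqcap D)\tag{1}$$

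with the detection of *binary disjointness*:

$$C\sqcap D\to\bot\quad\text{implies}\quad\exists R.C\sqcap\forall R.D\to\bot.\tag{2}$$

Their aim is tractability, and they stop at arity two because higher arities are rare in practice. The next step would be *ternary disjointness*:

$$C\sqcap D_1\sqcap D_2\to\bot\quad\text{implies}\quad\exists R.C\sqcap\forall R.D_1\sqcap\forall R.D_2\to\bot.\tag{3}$$

Their logic $\mathcal{EL}^{\to}$ has role hierarchies and transitive roles. They note that it has no counterpart of the rules for role composition used in $\mathcal{EL}$ reasoners. This suggests a question: **can weakening universal restriction take the place of regularity?**

We show that it can, and that two is the largest arity for which it does.

**Example 1.** Consider $\mathsf{loc}\circ\mathsf{part}\sqsubseteq\mathsf{loc}$ together with

- $\mathsf{Lesion}\sqsubseteq\exists\mathsf{loc}.\mathsf{Lobe}$,
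- $\mathsf{Lobe}\sqsubseteq\exists\mathsf{part}.\mathsf{LeftLung}\sqcup\exists\mathsf{part}.\mathsf{RightLung}$,
- $\mathsf{LeftLung}\sqsubseteq\exists\mathsf{part}.\mathsf{Thorax}$ and $\mathsf{RightLung}\sqsubseteq\exists\mathsf{part}.\mathsf{Thorax}$.

Without distributivity or (1), we obtain $\mathsf{Lesion}\to\exists\mathsf{loc}.(\mathsf{LeftLung}\sqcup\mathsf{RightLung})\to\exists\mathsf{loc}.\mathsf{Thorax}$. So $\mathsf{Lesion}\sqcap\forall\mathsf{loc}.\neg\mathsf{Thorax}$ is unsatisfiable. This derivation passes through concepts that do not occur in the ontology. □

We therefore admit every concept as an object. This gives a distributive logic $\mathcal L_b$, which satisfies (2), and a non-distributive logic $\mathcal L_o$, which satisfies (2) with disjointness read as $C\to\neg D$. Both agree with the usual semantics on $\mathcal{EL}$ with $\bot$ and arbitrary role inclusions. Our results on subsumption are as follows.

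| Role inclusions | $\mathcal L_o$ | $\mathcal L_b$ |
|---|---|---|
| fixed, regular, none left-recursive | in P | in coNP |
| regular (hard already for $R\circ S\sqsubseteq R$) | PSpace-complete | PSpace-complete |
| arbitrary (hard already for one fixed inclusion) | ExpTime-complete | ExpTime-complete |
| arbitrary, with (1) or (3) added to the logic | undecidable | undecidable |

We also classify every single role inclusion as polynomial or PSpace-hard in $\mathcal L_o$. For instance, $S\circ R\sqsubseteq R$ is polynomial, while its mirror image is PSpace-complete.

Sections 2 and 3 give the two semantics. Section 4 proves the upper bounds, Section 5 the lower bounds and the dichotomy, and Section 6 undecidability. Sections 7 and 8 discuss earlier work and open questions.

## 2. Set-theoretical Semantics of DLs with Role Composition

Concepts are built from concept names, $\top$ and $\bot$ using $\neg$, $\sqcap$, $\sqcup$ and $\exists R$, where $R$ is a role name. We treat $\forall R.C$ as an abbreviation of $\neg\exists R.\neg C$. A composition $R_1\circ\dots\circ R_n$ is written as a word $w=R_1\cdots R_n$. Then $\exists w.C$ stands for $\exists R_1.\cdots\exists R_n.C$, and likewise for $\forall w.C$. The empty word is $\varepsilon$.

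An *ontology* $\mathcal O$ consists of a *TBox*, a finite set of concept inclusions $C\sqsubseteq D$, and an *RBox*, a finite set of role inclusions $w\sqsubseteq R$ with $w\ne\varepsilon$. There are no inverse roles. Individuals are added in Corollary 1. Interpretations and the entailment $\mathcal O\models C\sqsubseteq D$ are defined as usual.

We write $v\sqsubseteq^*R$ if $v$ is obtained from $R$ by zero or more *replacements*, each substituting $w$ for one occurrence of $S$, where $w\sqsubseteq S$ is in the RBox. A directed graph whose edges are labelled by roles *generates* a model of the RBox: $R$ relates $d$ to $e$ iff some path from $d$ to $e$ has a label $v\sqsubseteq^*R$.

An RBox is *regular* if there is a strict order $\prec$ on roles such that each inclusion has one of the forms

$$u\sqsubseteq R,\qquad uR\sqsubseteq R,\qquad Ru\sqsubseteq R,\qquad RR\sqsubseteq R,$$

where $u$ is a nonempty word of roles below $R$. We call the third form *left-recursive*.

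## 3. Categorical Semantics

**Definition 1 (The logics $\mathcal L_o$ and $\mathcal L_b$).** The concept category of $\mathcal O$ in $\mathcal L_o$ has all concepts as objects. Its arrows form the least preorder with the following properties.

- $\mathsf P_c$: $\bot\to C$ and $C\to\top$.
- $\mathsf P_\sqsubseteq$: $C\to D$ for each $C\sqsubseteq D$ in the TBox.
- $\mathsf P_\sqcap$: $X\to C\sqcap D$ iff $X\to C$ and $X\to D$.
- $\mathsf P_\sqcup$: $C\sqcup D\to X$ iff $C\to X$ and $D\to X$.
- $\mathsf P_\neg$: $C\leftrightarrows\neg\neg C$ and $C\sqcap\neg C\to\bot$; also $C\to D$ implies $\neg D\to\neg C$.
- $\mathsf P_\exists$: $\exists R.\bot\to\bot$; also $C\to D$ implies $\exists R.C\to\exists R.D$.
- $\mathsf P_\circ$: $\exists w.C\to\exists R.C$ for each $w\sqsubseteq R$ in the RBox.

The logic $\mathcal L_b$ additionally has $C\sqcap(D\sqcup D')\to(C\sqcap D)\sqcup(C\sqcap D')$. *Subsumption* is the problem of deciding, given $\mathcal O$, $C$ and $D$, whether $C\to D$.

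By $\mathsf P_\exists$, an arrow $C\to\neg D$ gives $\exists R.C\to\neg\forall R.D$. In $\mathcal L_b$ this is exactly (2). Moreover, $v\sqsubseteq^*R$ gives $\exists v.C\to\exists R.C$ and $\forall R.C\to\forall v.C$.

These logics formalize the weakenings stated in the introduction of Le Duc and Brieulle (2025). Neither is literally their calculus, which works with a restricted set of objects. Two of its ingredients become too strong when all concepts are objects. Its auxiliary role objects then yield (1). Its rule that $C\sqcap X\to\bot$ implies $X\to\neg C$ then forces distributivity (Huntington, 1904). No theorem of that paper is used below.

An *ortholattice* is a bounded lattice with an order-reversing involution $\neg$ satisfying $x\wedge\neg x=0$.

**Definition 2 (Algebraic models).** An *algebraic model* of $\mathcal O$ consists of an ortholattice $L$ (a Boolean algebra for $\mathcal L_b$), a value in $L$ for each concept name, and monotone maps $f_R:L\to L$ with $f_R(0)=0$. Values $[C]$ are computed with $[\exists R.C]=f_R([C])$. We require $[C]\le[D]$ for each concept inclusion, and $f_w\le f_R$ for each role inclusion, where $f_{R_1\cdots R_n}=f_{R_1}\cdots f_{R_n}$. A *set model* is an algebraic model in which $L$ is a powerset.

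**Lemma 1.**

1. *In either logic, $C\to D$ iff $[C]\le[D]$ in all its algebraic models of $\mathcal O$.*
2. *Every arrow of $\mathcal L_o$ is an arrow of $\mathcal L_b$, and $C\to D$ in $\mathcal L_b$ implies $\mathcal O\models C\sqsubseteq D$.*
3. *If $\mathcal O$, $C$ and $D$ contain neither $\neg$ nor $\sqcup$, then $\mathcal O\models C\sqsubseteq D$ implies $C\to D$ in $\mathcal L_o$.*

*Proof.* 1. Each property holds in algebraic models. Conversely, the concepts modulo $\leftrightarrows$ form an algebraic model.

2\. The first part is immediate. For the second, a model $\mathcal I$ gives a set model in which $f_R(X)$ is the set of elements with an $R$-successor in $X$.

3\. Take an algebraic model with $[C]\not\le[D]$. Define $\mathcal I$ on $L\setminus\{0\}$ by putting $x\in A^{\mathcal I}$ iff $x\le[A]$, and $(x,y)\in R^{\mathcal I}$ iff $x\le f_R(y)$. By induction, $x\in X^{\mathcal I}$ iff $x\le[X]$, for every $X$ without $\neg$ and $\sqcup$. In the existential step, $0\ne x\le f_R([X])$ implies $[X]\neq0$, so $[X]$ is a witness. The role inclusions hold by monotonicity. Hence $\mathcal I\models\mathcal O$ and $[C]\in C^{\mathcal I}\setminus D^{\mathcal I}$. □

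## 4. Checking Categorical Subsumption

Fix an ontology and a query $C_0\to D_0$. For each role $R$ of the input, add the redundant axiom $\exists R.\bot\sqsubseteq\bot$ to the TBox. Let $E$ be the set of subconcepts of the form $\exists R.C$ in the TBox and the query, and let $F$ be the set of their fillers $C$. The *atoms* are the members of $E$ and the concept names of the input. Every subconcept of the input is a propositional combination of atoms.

**Definition 3 (Premodels).** A *premodel* is an ortholattice $L$ (a Boolean algebra for $\mathcal L_b$) with a value for each atom, such that $[C]\le[D]$ for each $C\sqsubseteq D$ in the TBox. For $x\in L$, $Y\subseteq E$ and $Q\subseteq F$, put

$$x^\downarrow=\{C\in F:[C]\le x\},\qquad \delta(Y)=\Big(\bigvee_{e\in Y}[e]\Big)^{\downarrow},\qquad \beta_R(Q)=\{\exists R.C\in E:C\in Q\}.$$

A family of maps $\Psi_R:2^F\to2^E$ extends to nonempty words by

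$$\Psi_{R_1\cdots R_n}=\Psi_{R_1}\,\delta\,\Psi_{R_2}\cdots\delta\,\Psi_{R_n}.$$

The *summary* of the premodel is the least family of monotone maps satisfying, pointwise,

$$\beta_R\subseteq\Psi_R\ \text{ for each role }R,\qquad \Psi_w\subseteq\Psi_R\ \text{ for each }w\sqsubseteq R.\tag{4}$$

The premodel is *closed* if $[e]\le[\exists R.D]$ whenever $\exists R.D\in E$ and $e\in\Psi_R([D]^\downarrow)$.

The summary exists: start from $\beta$, and add each $\Psi_w$ to the corresponding $\Psi_R$ until nothing changes. Informally, $e\in\Psi_R(Q)$ records an arrow $e\to\exists R.\bigsqcup Q$.

**Lemma 2.** *A closed premodel expands to an algebraic model of $\mathcal O$ in which every subconcept of the input keeps its value.*

*Proof.* Define the monotone maps

$$f_R(x)=\bigvee\{[e]:e\in\Psi_R(x^\downarrow)\}.$$

Then $f_R(x)^\downarrow=\delta\Psi_R(x^\downarrow)$. By induction on $w$, we get $f_w(x)=\bigvee\{[e]:e\in\Psi_w(x^\downarrow)\}$. So the role inclusions hold by (4).

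Let $\exists R.D\in E$. Since $D\in[D]^\downarrow$, we have $\exists R.D\in\Psi_R([D]^\downarrow)$, and thus $[\exists R.D]\le f_R([D])$. Closedness gives the reverse inequality. In particular, $f_R(0)=[\exists R.\bot]=0$. By induction, all subconcepts keep their values, so the TBox holds. □

Let $\Gamma$ be a finite set of arrows between combinations of atoms that contains the TBox. We write $L_\Gamma$ for the premodel freely generated by the atoms subject to $\Gamma$. For $\mathcal L_b$, it is the powerset of the set of truth assignments to the atoms that satisfy $\Gamma$.

An *order test* asks whether $[X]\le[X']$ for two combinations of atoms. For $\mathcal L_b$, order tests in $L_\Gamma$ take polynomial space. For $\mathcal L_o$ they take polynomial time, because entailment of an ortholattice inequality from finitely many others is decidable in polynomial time (Guilloud and Kunčak, 2024).

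**Lemma 3.** *Suppose that all members of $\Gamma$ are arrows of the concept category, and let $\Psi$ be the summary of $L_\Gamma$. If $\exists R.D\in E$ and $e\in\Psi_R([D]^\downarrow)$, then $e\to\exists R.D$.*

*Proof.* Every inequality of $L_\Gamma$ is an arrow. In particular, $\bigsqcup\delta(Y)\to\bigsqcup Y$ and $\bigsqcup[D]^\downarrow\to D$. Put

$$\Psi'_R(Q)=\{e\in E:e\to\exists R.\textstyle\bigsqcup Q\}.$$

These maps are monotone and contain $\beta_R$. By induction on $w$, each $e\in\Psi'_w(Q)$ satisfies $e\to\exists w.\bigsqcup Q$. So $\Psi'$ satisfies (4) by $\mathsf P_\circ$, and hence $\Psi\subseteq\Psi'$. Therefore $e\to\exists R.\bigsqcup[D]^\downarrow\to\exists R.D$. □

**Theorem 1 (Decidability).** *With arbitrary RBoxes, subsumption in $\mathcal L_o$ and in $\mathcal L_b$ is in ExpTime. A subsumption that fails in $\mathcal L_b$ fails in a set model with at most exponentially many points.*

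*Proof.* Start with $\Gamma$ equal to the TBox. While $L_\Gamma$ is not closed, add to $\Gamma$ an arrow $e\to\exists R.D$ that closedness requires and that fails in $L_\Gamma$. There are at most $|E|^2$ additions.

By Lemma 3, all members of the final $\Gamma$ are arrows of the concept category. By Lemma 2, the final $L_\Gamma$ expands to an algebraic model. Hence $C_0\to D_0$ iff $[C_0]\le[D_0]$ in the final $L_\Gamma$. For $\mathcal L_b$, this is the required set model.

A summary has $2^{|F|}$ entries per role, and each entry can grow at most $|E|$ times. So each summary is computed in exponential time. □

Individuals can be added to $\mathcal L_b$ by interpreting them as points of a set model. An assertion $C(a)$ means $a\in[C]$, and $R(a,b)$ means $a\in f_R(\{b\})$. Then $R(a,b)$ and $(\forall R.D)(a)$ imply $D(b)$, as usual.

**Corollary 1.** *Deciding whether an ontology with assertions has such a set model is in ExpTime.*

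*Proof.* Treat each $\{a\}$ as a concept name, and write the assertions as $\{a\}\sqsubseteq C$ and $\{a\}\sqsubseteq\exists R.\{b\}$. For each $a$, choose a conjunction $t_a$ containing every atom either positively or negated, and add $\{a\}\sqsubseteq t_a$. This introduces no new atoms. Accept if, for one of the exponentially many choices, there is no arrow $\{a\}\to\bot$.

A set model of the assertions supplies such a choice. Conversely, given such a choice, each $[\{a\}]$ in the final $L_\Gamma$ is a nonempty subset of $[t_a]$, and hence a singleton. □

For regular RBoxes, the summary need not be stored. Fix a role $R$, and let $u$ range over nonempty words of roles below $R$. Define three monotone maps from $2^F$ to $2^E$.

- $B(Q)$ is the union of $\beta_R(Q)$ and the sets $\Psi_u(Q)$ with $u\sqsubseteq R$ in the RBox.
- $H(Q)$ is the union of the sets $B(Q')$, where $Q'$ is obtained from $Q$ by zero or more applications of maps $\delta\Psi_u$ with $Ru\sqsubseteq R$ in the RBox.
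- $G(Q)$ is the least $Y\subseteq E$ such that
  - (a) $H(Q)\subseteq Y$;
  - (b) $\Psi_u\delta(Y)\subseteq Y$ for each $uR\sqsubseteq R$ in the RBox;
  - (c) $H\delta(Y)\subseteq Y$ if $RR\sqsubseteq R$ is in the RBox.

**Lemma 4.** *If the RBox is regular, then $\Psi_R=G$ in every premodel.*

*Proof.* By (4), $B\subseteq\Psi_R$, and then $H\subseteq\Psi_R$. It follows that $\Psi_R(Q)$ satisfies (a)–(c). So $G\subseteq\Psi_R$.

Now replace $\Psi_R$ by $G$ in the summary. It suffices to show that (4) still holds. The conditions for other roles persist, since their left-hand sides can only shrink. The conditions for $\beta_R$ and $u\sqsubseteq R$ hold because $B\subseteq G$. Those for $uR\sqsubseteq R$ hold by (b).

Since (b) and (c) do not mention $Q$, the inclusion $H(Q')\subseteq G(Q)$ implies $G(Q')\subseteq G(Q)$. For $Ru\sqsubseteq R$, apply this to $Q'=\delta\Psi_u(Q)$, which satisfies $H(Q')\subseteq H(Q)$. For $RR\sqsubseteq R$, apply it to $Q'=\delta G(Q)$ and use (c). □

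Call a fixed RBox *easy* if one deterministic polynomial-time algorithm, using order tests as an oracle, computes $\Psi_R(Q)$ in every premodel.

**Theorem 2.**

1. *With regular RBoxes, subsumption in both logics is in PSpace.*
2. *With a fixed easy RBox, subsumption is in P for $\mathcal L_o$ and in coNP for $\mathcal L_b$.*
3. *Every regular RBox without left-recursive inclusions is easy.*

*Proof.* 1. Each round of the algorithm in Theorem 1 needs only $|E|$ values of the summary. Evaluate them recursively by Lemma 4. Computing $G(Q)$ takes at most $|E|+1$ iterations. Computing $H(Q)$ requires reachability tests in a graph on $2^F$. By Savitch's algorithm, these need polynomial space beyond the calls for lower roles. The recursion depth is at most the number of roles, so the total space is polynomial.

2\. For $\mathcal L_o$, the algorithm of Theorem 1 now runs in polynomial time.

For $\mathcal L_b$, suppose that a subsumption fails. It then fails in a closed premodel $2^\Delta$. Checking closedness takes polynomially many order tests. Keep one point of $\Delta$ witnessing each failed test, and one point refuting the query. The restriction to these points is a premodel on which the check receives the same answers, so it is closed. A nondeterministic algorithm can guess this small premodel and verify it. Acceptance is correct by Lemma 2.

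3\. Here $H=B$. Each evaluation makes polynomially many calls for lower roles, and the recursion depth is a constant. □

**Example 2.** The RBox $\{RS\sqsubseteq R,\ SS\sqsubseteq S\}$ is also easy. Transitivity gives $(\delta\Psi_S)^n\subseteq\delta\Psi_S$ for $n\ge1$, so for the role $R$ we have $H(Q)=B(Q)\cup B(\delta\Psi_S(Q))$. By Theorem 4 below, deleting transitivity makes subsumption PSpace-hard. □

## 5. Tractable and Intractable Role Inclusions

In the reductions of this section, every concept inclusion has a concept name on the left and uses only $\sqcup$ and $\exists$ on the right. Positive instances are derived in $\mathcal L_o$, and negative instances are refuted in set models. The lower bounds therefore hold for every logic between $\mathcal L_o$ and $\mathcal L_b$.

A *table* on a finite set $\Delta$ is a list of pairs $(d,K)$ with $d\in\Delta$ and $\varnothing\ne K\subseteq\Delta$. We identify it with the monotone map

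$$h(X)=\{d:\text{some listed }(d,K)\text{ has }K\subseteq X\}.$$

Take a concept name $A_d$ for each $d\in\Delta$, and put $A_X=\bigsqcup_{d\in X}A_d$. Given a table $h_P$ for each role $P$, the *associated TBox* contains $A_d\sqsubseteq\exists P.A_K$ for each pair $(d,K)$ of $h_P$.

**Lemma 5.** *Let $(f_P)$ be the least family of monotone maps on $2^\Delta$ that satisfies the RBox and has $h_P\subseteq f_P$. With the associated TBox, in either logic, $A_d\to\exists P.A_X$ iff $d\in f_P(X)$.*

*Proof.* One admissible family sends $\varnothing$ to $\varnothing$ and every other set to $\Delta$. So $f_P(\varnothing)=\varnothing$, and putting $[A_d]=\{d\}$ gives a set model. This proves "only if".

Conversely, let $f'_P(X)=\{d:A_d\to\exists P.A_X\text{ in }\mathcal L_o\}$. These maps are monotone and contain $h_P$. By $\mathsf P_\sqcup$ and $\mathsf P_\exists$, we have $A_{f'_w(X)}\to\exists w.A_X$. So they satisfy the RBox by $\mathsf P_\circ$, and $f_P\subseteq f'_P$. □

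We encode a Turing machine with $p\ge3$ tape cells in a standard way. Let $\Sigma$ consist of its tape symbols and its pairs of a tape symbol and a state, and put $\Omega=\mathbb Z_p\times\Sigma$. A configuration is the subset of $\Omega$ listing the content of each cell. One step is described by a local rule $\lambda:\Sigma^3\to\Sigma$. The table consisting of all pairs

$$\big((i,\lambda(s,s',s'')),\ \{(i-1,s),(i,s'),(i+1,s'')\}\big)$$

maps each configuration to its successor. Let $X_0$ be the initial configuration. We may assume that halting configurations are their own successors, and that a configuration is halting and accepting iff it contains a fixed $q_*\in\Omega$.

**Theorem 3.** *With the single role inclusion $URVRW\sqsubseteq R$, subsumption in both logics is ExpTime-complete.*

*Proof.* We reduce acceptance by alternating polynomial-space machines, which is ExpTime-hard (Chandra et al., 1981). Let the tables $h_0$ and $h_1$ give the two successors of a configuration. Call $X\subseteq\Omega$ *existential* if it contains a pair carrying an existential state.

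Define the *winning* subsets of $\Omega$ inductively. A set $X$ wins if $q_*\in X$, or if at least two of the following hold: $h_0(X)$ wins; $h_1(X)$ wins; $X$ is existential. By induction, supersets of winning sets win. The machine accepts iff $X_0$ wins.

Let $\Delta=\Omega\cup\Omega'\cup\{y,y'\}$, where $\Omega'$ is a primed copy of $\Omega$. For $Z\subseteq\Delta$, put $Z_0=Z\cap\Omega$ and $Z_1=\{q\in\Omega:q'\in Z\}$. Below, $\{y\mid\varphi\}$ means $\{y\}$ if $\varphi$ holds and $\varnothing$ otherwise. The following maps have tables of polynomial size:

$$\begin{aligned}
h_W(Z)&=h_0(Z_0)\cup Z_0',\\
h_R(Z)&=Z_1'\cup\{y'\mid y'\in Z\}\cup\{y\mid q_*\in Z_0\},\\
h_V(Z)&=h_1(Z_1)\cup Z_1'\cup\{y'\mid y\in Z\},\\
h_U(Z)&=\{y\mid\text{at least two of these hold: }y\in Z,\ y'\in Z,\ Z_1\text{ is existential}\}.
\end{aligned}$$

In the least family of Lemma 5, $f_P=h_P$ for $P\neq R$. Consider the monotone map $g(Z)=h_R(Z)\cup\{y\mid Z_0\text{ wins}\}$. Let $Z\subseteq\Delta$ and $X=Z_0$. Applying $h_W$, $g$, $h_V$ and $g$ in turn to $Z$ gives

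$$\begin{gathered}
h_0(X)\cup X',\\
X'\cup\{y\mid h_0(X)\text{ wins}\},\\
h_1(X)\cup X'\cup\{y'\mid h_0(X)\text{ wins}\},\\
X'\cup\{y'\mid h_0(X)\text{ wins}\}\cup\{y\mid h_1(X)\text{ wins}\}.
\end{gathered}$$

The map $h_U$ produces $y$ from the last set only if $X$ wins. So $h_Ugh_Vgh_W\subseteq g$, and therefore $f_R\subseteq g$.

Conversely, we show by induction that $y\in f_R(X)$ for every winning $X$. If $q_*\in X$, then $y\in h_R(X)$. Otherwise, repeat the computation with $f_R$ in place of $g$. By monotonicity and the induction hypothesis, the four resulting sets contain the displayed ones, with "wins" read as "wins at an earlier stage". Hence $y\in f_{URVRW}(X)\subseteq f_R(X)$.

By Lemma 5, $A_y\to\exists R.A_{X_0}$ iff the machine accepts. Theorem 1 gives the upper bound. □

**Theorem 4 (Dichotomy).** *Fix an RBox consisting of one inclusion $w\sqsubseteq R$. Suppose that $w$ has one of the forms*

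$$u,\qquad uR,\qquad R(uR)^j\quad(j\ge1),$$

*where $u$ is a word without $R$, possibly empty in the last two forms. Then subsumption is in P for $\mathcal L_o$ and in coNP for $\mathcal L_b$. For every other $w$, it is PSpace-hard in both logics.*

*Proof.* **The three forms are easy.** The first two are covered by Theorem 2(3), after discarding $R\sqsubseteq R$.

For the third, define $g=\beta_{Ru}\delta:2^E\to2^E$, where $\beta$ is extended to words as in Definition 3. Let $c(Z)$ be the least $Y\supseteq Z$ with $g^j(Y)\subseteq Y$. We claim that $\Psi_R=c\beta_R$.

We have $\beta_R\subseteq\Psi_R$ and $g^j\Psi_R\subseteq\Psi_w\subseteq\Psi_R$, so $c\beta_R\subseteq\Psi_R$. For the converse, $g^j(Y)\subseteq Y$ implies $g^j(g(Y))\subseteq g(Y)$. Thus $g$ preserves the fixed points of $c$, and

$$(cg)^jc\beta_R=g^jc\beta_R\subseteq c\beta_R.$$

This is the condition that (4) imposes on $c\beta_R$ for $w\sqsubseteq R$. The claim follows. So the RBox is easy, and Theorem 2(2) applies.

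For hardness, let $h$ be the table of a deterministic polynomial-space machine. It is PSpace-hard to decide whether $q_*\in h^n(X_0)$ for some $n\ge0$.

**Case 1: $w=Rz$, where $z$ has length $\ell\ge1$ and contains no $R$.** Let $\Delta=\{a\}\cup(\Omega\times\mathbb Z_\ell)$. Give every role of $z$ the same table $g$, consisting of

- $((q,0),K\times\{1\})$ for each pair $(q,K)$ of $h$, and
- $((q,i),\{(q,i+1)\})$ for each $q\in\Omega$ and $i\ne0$.

Then $g^\ell(X\times\{0\})=h(X)\times\{0\}$. Give $R$ the single pair $(a,\{(q_*,0)\})$. The least family has $f_R=\bigcup_{n\ge0}h_Rg^{\ell n}$. By Lemma 5, $A_a\to\exists R.A_{X_0\times\{0\}}$ iff the machine accepts.

**Case 2: all remaining $w$.**

*Claim.* There is a factorization $w=xRz$ with $x,z\ne\varepsilon$ such that $x^mRz^n\sqsubseteq^*R$ iff $m=n$.

The "if" direction holds for every factorization. For "only if", suppose that $x^mRz^n$ arises from $t$ replacements. Comparing lengths gives $m|x|+n|z|=t(|x|+|z|)$. It therefore suffices to show $m=t$ or $n=t$. Write $w=u_0Ru_1\cdots Ru_k$, with no $R$ in any $u_i$.

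- If $k=1$, then $x=u_0$ and $z=u_1$ are nonempty. The only word arising from $t$ replacements is $x^tRz^t$, so $m=t$.
- If $k\ge2$ and $u_0\ne\varepsilon$, take $x=u_0$. Counting occurrences of $R$ gives $n=t$.
- If $k\ge2$ and $u_k\ne\varepsilon$, take $z=u_k$. Counting occurrences of $R$ gives $m=t$.
- Otherwise $u_0=u_k=\varepsilon$, and $u_1,\dots,u_{k-1}$ are not all equal. Take $x=Ru_1$. Call the factors between consecutive occurrences of $R$ *blocks*. Each replacement keeps the old blocks and adds $u_1,\dots,u_{k-1}$. Counting the blocks different from $u_1$ gives $n=t$.

This proves the claim. Now take the TBox

$$I\sqsubseteq\exists x.I,\qquad I\sqsubseteq\exists R.A_{q_*},\qquad A_q\sqsubseteq\exists z.A_K\ \text{ for each pair }(q,K)\text{ of }h.$$

It gives $A_{h(X)}\to\exists z.A_X$ for all $X$. So if $q_*\in h^n(X_0)$, then $I\to\exists x^nRz^n.A_{X_0}\to\exists R.A_{X_0}$.

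Suppose that the machine does not accept. Take nodes $a_m$ for $m\ge0$. Also take nodes $(q,n)\in\Omega\times\mathbb Z$ whenever $n<0$ or $q\notin h^n(X_0)$. Add

- a path labelled $x$ from $a_m$ to $a_{m+1}$,
- an $R$-edge from $a_m$ to $(q_*,m)$, and
- a path labelled $z$ from each node $(q,n)$ to each node $(r,n-1)$.

All paths have fresh inner nodes. In the generated interpretation, let $I$ hold at the nodes $a_m$, and let $A_q$ hold at the nodes $(q,n)$.

This interpretation satisfies the TBox. Indeed, for each node $(q,n)$ and each pair $(q,K)$ of $h$, some $(r,n-1)$ with $r\in K$ is a node. For $n\ge1$ this follows from $q\notin h^n(X_0)$, and for $n\le0$ from $K\ne\varnothing$.

Every node $(q,n)$ satisfying $A_{X_0}$ has $n\ne0$. Every path from $a_0$ to such a node has a label $x^mRz^{m-n}$. By the claim, the node is not an $R$-successor of $a_0$. So $I\to\exists R.A_{X_0}$ fails in both logics, by Lemma 1. □

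**Corollary 2.** *With regular RBoxes, subsumption in both logics is PSpace-complete. It is already PSpace-complete with the single inclusion $RS\sqsubseteq R$, where $S\ne R$.*

*Proof.* Combine Theorems 2 and 4. □

## 6. Undecidability with Ternary Disjointness

Let $\mathcal R^*$ be the RBox consisting of the following inclusions, for $b\in\{0,1\}$:

$$\begin{array}{lll}
M\sqsubseteq R,&\quad U_bRW_b\sqsubseteq R,&\quad V_bR\sqsubseteq R,\\
M\sqsubseteq S,&\quad V_bSW_b\sqsubseteq S,&\quad U_bS\sqsubseteq S.
\end{array}$$

**Theorem 5.** *Suppose that a logic has all arrows of $\mathcal L_o$ extended with (3), and has only arrows that are set-theoretically entailed. Then subsumption in this logic is undecidable, even with the fixed RBox $\mathcal R^*$.*

*Proof.* We reduce Post's correspondence problem. Take pairs $(s_i,t_i)$ of nonempty binary words. For $s=b_1\cdots b_n$, write $U_s=U_{b_1}\cdots U_{b_n}$, and similarly $V_s$ and $W_s$. Put $\pi_i=U_{s_i}V_{t_i}$. The TBox consists of

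$$I_0\sqsubseteq\exists\pi_i.I_1,\qquad I_1\sqsubseteq\exists\pi_i.I_1,\qquad I_1\sqsubseteq\exists M.I_2,\qquad I_2\sqsubseteq\exists W_b.I_2$$

for all $i$ and $b$. Let $\Pi$ be the set of nonempty products of the $\pi_i$, and let $\Lambda=\Pi M\{W_0,W_1\}^*$. Then $I_0\to\exists v.\top$ for each $v\in\Lambda$.

A word $v$ without $R$ and $S$ satisfies $v\sqsubseteq^*R$ iff it has the form $\pi MW_s$, where $\pi$ consists of $U$- and $V$-letters and $s$ lists the indices of its $U$-letters in reverse order. The same holds for $S$ and the $V$-letters. So the instance has a solution iff some $v\in\Lambda$ satisfies both $v\sqsubseteq^*R$ and $v\sqsubseteq^*S$.

Put $C=I_0\sqcap\forall R.A\sqcap\forall S.\neg A$. If such a word $v$ exists, then

$$C\to\exists v.\top\sqcap\forall v.A\sqcap\forall v.\neg A.$$

Starting from $\top\sqcap A\sqcap\neg A\to\bot$ and applying (3) once per letter of $v$, we obtain $C\to\bot$.

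If no such word exists, take the interpretation generated by the tree of prefixes of words in $\Lambda$. Interpret $I_0$, $I_1$ and $I_2$ as $\{\varepsilon\}$, $\Pi$ and $\Lambda$, and interpret $A$ as the set of $R$-successors of the root. This is a model of the ontology. Every $R$-successor of the root contains $M$ and thus lies in $\Lambda$. By assumption, it is not an $S$-successor of the root. So the root satisfies $C$, and $C\to\bot$ fails. □

Theorem 5 applies to $\mathcal L_o$ or $\mathcal L_b$ extended with disjointness of any arity at least three, since one can repeat a conjunct. It also applies to either logic extended with (1), since two uses of (1) and $\exists R.\bot\to\bot$ give (3).

## 7. Related Work

Under set-theoretical semantics, undecidability of context-free role inclusions is due to Baldoni et al. (1998). Theorem 5 uses the familiar argument by intersection of context-free languages. Its contribution is to isolate (3) as sufficient. The standard decidable cases keep the semantics and restrict the RBox to regular languages (Demri and de Nivelle, 2005; Horrocks et al., 2006). Even then, the logic $\mathcal{RIQ}$ is 2ExpTime-hard (Kazakov, 2008). Theorem 1 instead weakens the semantics and leaves the RBox unrestricted.

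Without role inclusions, $\mathcal L_b$ is a monotone modal logic with global assumptions. NP bounds for satisfiability in monotone logics are due to Vardi (1989) and, with global assumptions and alternation-free fixed points, to Hausmann and Schröder (2020). Brieulle et al. (2022) study a categorical version of $\mathcal{ALC}$ without the interaction between $\exists$ and $\forall$. Without role inclusions, $\mathcal L_o$ is close to the polynomial-time orthologic with monotone function symbols of Guilloud and Kunčak (2025). We are not aware of an earlier treatment of arbitrary role compositions over these logics.

The closest algebraic result is that of Sofronie-Stokkermans (2008), who treats role inclusions over semilattices by extending partial monotone operators. Lemma 2 follows this idea, and Lemma 1(3) is the usual canonical model construction. Disjunction forces us to work with sets of fillers. The resulting maps resemble the summaries used for pushdown games (Walukiewicz, 2001).

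Recursively defined monotone maps also underlie fixpoint logic with chop (Müller-Olm, 1999). The ExpTime-hardness of its model-checking problem (Axelsson et al., 2007) is the closest precedent for Theorem 3. The iteration problem used in Theorem 4 is nonemptiness of one-letter alternating automata. Its PSpace-hardness is due to Holzer (1995), and our encoding of configurations follows Jančar and Sawa (2007).

## 8. Conclusion and Future Work

Binary disjointness was proposed because it appeared sufficient in practice. It also has a mathematical justification: two is the largest arity at which negation can be combined with arbitrary role compositions in these logics without losing decidability. The weakening does not by itself preserve tractability, since the single inclusion $R\circ S\sqsubseteq R$ makes subsumption PSpace-complete even without distributivity.

We leave three questions open. The first is which of the hard inclusions in Theorem 4 are in PSpace and which are ExpTime-hard. The second is whether the dichotomy extends to RBoxes with several inclusions; Example 2 shows that adding an inclusion can make an RBox easy. The third concerns $\mathcal L_o$ extended with the literal form of (2). Our lower bounds apply to that intermediate logic, but we have not proved upper bounds for it.
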